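\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\lL}{\mathcal{L}}
\newcommand{\pP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\rO}{r_{\oO}}
\newcommand{\rL}{r_{\lL}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\begin{document}
\title[Optimal exponents for mean deviation frequencies]{Optimal exponents for mean deviation frequencies\\
with applications to means and distribution functions}
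\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For i.i.d.\ data and a fixed tolerance $\e$ we ask which exponential moments the total number of
$\e$-errors of a sequence of estimators can have. For weakly compact models with a continuous target,
and all but countably many $\e$, we express the best exponent through the Hellinger transform.
For the distribution function on the line, and for a real mean under a known range, a known variance bound
or normality with known variance, it is exactly twice the best exponent for the time of the last error.
In the Glivenko-Cantelli setting it equals $-\ln(1-4\e^2)$ for $\e<1/2$. There the optimal estimator depends on $\e$,
and in the worst case no consistent estimator exceeds half of this value.
\end{abstract}
\maketitle

\section{\textbf{Introduction}}

\noindent An almost surely convergent sequence misses its limit by more than $\e$ only finitely often.
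Estrada and H\"ogele~\cite{EH22} grade convergence by the moments of this number, under the name
\emph{mean deviation frequency} (MDF). Their bound for general events $(E_n)_{n\in\NN}$ compares the overlap
count $\oO$ with the index $\lL$ of the last event that occurs:
\begin{equation}\label{e:basic}
\oO:=\sum_{n=1}^\infty \ind_{E_n}\ \le\ \lL:=\sum_{n=1}^\infty \ind_{\bigcup_{m\ge n}E_m},
\qquad\qquad \PP(\lL\ge k)\le \sum_{n=k}^\infty \PP(E_n).
\end{equation}
For the uniform $\e$-deviations of the empirical distribution function they obtain $\EE[e^{p\oO}]<\infty$ for
$p<2\e^2$. For sample means and empirical measures they obtain the exponents of Cram\'er and Sanov
\cite[Theorems 6, 9, 10]{EH22}.

In these results the estimator is prescribed. Once we may choose it, the first inequality in \eqref{e:basic}
can lose a factor in the exponent. Suppose that each observation reveals an unknown bit with probability $1-\beta$
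and is blank otherwise. However we guess, $\PP(\lL\ge k)\ge\beta^k$ for one of the two values of the bit.
But if we alternate our guesses while we wait, then $k$ errors require $2k-1$ blanks. This suggests two questions.
\begin{enumerate}
\item[i.)] Given a statistical model and a tolerance $\e$, what is the \textit{best exponential order} of the MDF among
\textit{all} sequences of estimators?
\item[ii.)] In the classical limit theorems, (a) by how much does it exceed the best order for the last error,
and (b) what has to be given up in return?
\end{enumerate}

\noindent The earlier work closest to these questions is of two kinds.
1.) \textit{Counting errors.} Hjort and Fenstad \cite{HF92,HF95} and Gr{\o}nneberg and Hjort \cite{GH11} compare
consistent estimators through the number of errors and the last error as $\e\to0$. In that regime maximum
likelihood has several optimality properties \cite{HF92}. The bounds of \cite{EH22} are extended in \cite{EHS23},
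where $\oO$ and $\lL$ receive the same estimates.
2.) \textit{Exponents of a single decision.} The best error exponent at one large sample size is given by Chernoff
\cite{Ch52} for tests. For consistent estimators it is bounded by Bahadur \cite{Ba60}, see also \cite{KK86}.
R\'enyi divergences describe the trade-off between the two errors of one test \cite{Cs95}, two-point Hellinger
bounds govern the estimation of linear functionals \cite{DL91}, and the Hellinger transform gives the exponent for excluding
one of several hypotheses \cite{MNW23}. Merhav \cite{Me11} studies the minimization of exponential moments of a general loss by
means of relative entropy and minimax arguments, which we use as well. We know of no earlier treatment of question~i.).

Theorem~\ref{t:compact} answers i.) for weakly compact models with a continuous target, except at countably many
tolerances. Theorem~\ref{t:sweep} is an explicit construction for real observations which needs monotonicity
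instead of compactness. In Section~3 we obtain the following optimal exponents, which answer ii.(a).
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
target & last error & number of errors\\ \hline
distribution function on $\RR$, sup norm, $\e<\frac12$ & $-\frac12\ln(1-4\e^2)$ & $-\ln(1-4\e^2)$\\
mean of a law on $[0,1]$, $\e<\frac12$ & $-\frac12\ln(1-4\e^2)$ & $-\ln(1-4\e^2)$\\
mean of a law on $\RR$ with variance $\le\sigma^2$ & $\frac12\ln(1+\e^2/\sigma^2)$ & $\ln(1+\e^2/\sigma^2)$\\
mean of $N(\mu,1)$ & $\e^2/2$ & $\e^2$\\
mean of $N(\mu,I_d)$, Euclidean norm, $d\to\infty$ & $\e^2/2$ & $\big(1+(2+o(1))\frac{\ln d}{d}\big)\,\e^2/2$
\end{tabular}
\end{center}
The middle column is a barrier for every bound that passes through \eqref{e:basic}, whatever the estimator.
As for ii.(b), our estimators are tuned to the tolerance. In the first two rows and in the Gaussian rows,
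no consistent estimator goes beyond the middle column (Remark~\ref{r:consistent}). For $N(\mu,1)$ we determine
the full trade-off between different tolerances (Theorem~\ref{t:profile}).
Throughout we optimize the tail of the number of errors, and make no claim about its mean.

\section{\textbf{The main results: optimal exponential moments of the number of errors}}

\noindent A \emph{model} is a set $\pP$ of Borel probability measures on a Polish space $\XX$. Under $\PP_P$, $P\in\pP$,
the observations $X_1,X_2,\dots$ are i.i.d.\ with law $P$. The \emph{target} is a map $T$ from $\pP$ to a
metric space $(M,\varrho)$. An \emph{estimator} is a sequence of $M$-valued maps $\hat T_n=\hat T_n(X_1,\dots,X_n)$
such that all $\varrho(\hat T_n,T(P))$ are measurable. Under $\PP_P$ we write $\oO_\e$ and $\lL_\e$ for the quantities
\eqref{e:basic} of the events $E_n=\{\varrho(\hat T_n,T(P))>\e\}$.

\begin{defn}
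The \emph{optimal MDF exponent} $\rO(\e)$ is the supremum of all $p\ge0$ for which some estimator satisfies
$\EE_P[e^{p\oO_\e}]<\infty$ for every $P\in\pP$. The exponent $\rL(\e)$ is defined in the same way with $\lL_\e$.
An estimator \emph{attains} $r\in[0,\infty]$ at tolerance $\e$ if
\[
\sup_{P\in\pP}\EE_P\big[e^{p\oO_\e}\big]<\infty\qquad\text{for all }p<r.
\]
\end{defn}

\noindent Our upper bounds therefore assume no uniformity in $P$, while our constructions provide it.

\subsection{The optimal exponent and the Hellinger transform}
A \emph{prior} is a finite convex combination $\pi=\sum_i\pi_i\delta_{P_i}$ with $P_i\in\pP$, where terms of weight zero are omitted.
Let $f_i$ be the density of $P_i$ with respect to a common dominating measure $\lambda$, and set
\[
H(\pi):=-\ln\int\prod_i f_i^{\pi_i}\,d\lambda,\qquad
R_\e(\pi):=\min_{a\in M}\sum_i\pi_i\ind\{\varrho(a,T(P_i))>\e\},\qquad
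h(\e):=\inf_{\pi:\,R_\e(\pi)>0}\frac{H(\pi)}{R_\e(\pi)},
\]
with $\inf\emptyset=\infty$. Here $e^{-H}$ is the Hellinger transform, and $R_\e$ is the error probability of the best
guess made without data. The function $h$ is nondecreasing. By H\"older's inequality $H$ is nonnegative and concave.
If $D$ denotes relative entropy, Jensen's inequality gives
\begin{equation}\label{e:jensen}
H(\pi)\le\sum_i\pi_i\,D(\nu\|P_i)\qquad\text{for every probability measure }\nu.
\end{equation}

\subsubsection{\textnormal{\textbf{Upper bounds and the case of two hypotheses}}}

\begin{lem}\label{l:holder}
Let $\pi=\sum_i\pi_i\delta_{P_i}$ be a prior and $p_i\ge0$. Let $E_{n,i}$ be events determined by $X_1,\dots,X_n$ such that
$\sum_i\pi_ip_i\ind_{E_{n,i}}\ge c$ everywhere, for all $n$. If the overlap counts $\oO^{(i)}=\sum_n\ind_{E_{n,i}}$ satisfy
$\EE_{P_i}[e^{p_i\oO^{(i)}}]<\infty$ for all $i$, then $c\le H(\pi)$.
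\end{lem}

\begin{proof}
We keep only the first $n$ events and apply H\"older's inequality:
\[
\prod_i\EE_{P_i}\big[e^{p_i\oO^{(i)}}\big]^{\pi_i}
\ge\int\exp\Big(\sum_{j=1}^n\sum_i\pi_ip_i\ind_{E_{j,i}}\Big)\prod_i\big(f_i^{\otimes n}\big)^{\pi_i}\,d\lambda^{\otimes n}
\ge e^{n(c-H(\pi))}.
\]
The left-hand side is finite and does not depend on $n$.
\end{proof}

\noindent For $\XX\subset\RR^d$ we call $P_0,P_1\in\pP$ a \emph{mirror pair} if they are mutually absolutely continuous,
are interchanged by a reflection $x\mapsto x_0-x$, and satisfy $\varrho(T(P_0),T(P_1))>2\e$.

\begin{cor}[Upper bounds]\label{c:upper}
In every model $\rO(\e)\le h(\e)$. For a mirror pair with $B:=-\ln\int\sqrt{f_0f_1}\,d\lambda$ we have
$\rO(\e)\le 2B$ and $\rL(\e)\le B$.
\end{cor}

\begin{proof}
The first claim is Lemma~\ref{l:holder} with $p_i=p$ and $c=pR_\e(\pi)$. For a mirror pair every point of $M$ is wrong for
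$P_0$ or for $P_1$. Hence the uniform prior on the pair has $R_\e\ge1/2$ and $H=B$. For the same reason
\[
\PP_{P_0}(\lL_\e\ge n)+\PP_{P_1}(\lL_\e\ge n)\ge\int\min\big(f_0^{\otimes n},f_1^{\otimes n}\big)\,d\lambda^{\otimes n}
=e^{o(n)}\Big(\inf_{0\le\alpha\le1}\int f_0^{1-\alpha}f_1^{\alpha}\,d\lambda\Big)^n,
\]
where the equality is Chernoff's theorem \cite{Ch52}. The last integral is convex in $\alpha$ and symmetric about $1/2$,
so its infimum is $e^{-B}$. Markov's inequality now gives $\rL(\e)\le B$.
\end{proof}

\noindent For two hypotheses there is an optimal rule in closed form. It multiplies each likelihood by a bonus that grows with
the number of times the hypothesis has been rejected.

\begin{prop}[Two hypotheses]\label{p:two}
Let $P_0\ne P_1$ be mutually absolutely continuous, and let $\oO$ count the wrong decisions of a sequence of tests between them.
For $\alpha\in(0,1)$ put
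\[
\gamma:=-\ln\int f_0^{1-\alpha}f_1^\alpha\,d\lambda,\qquad r_0:=\frac{\gamma}{1-\alpha},\qquad r_1:=\frac{\gamma}{\alpha}.
\]
\begin{enumerate}
\item At time $n$ accept the index $i$ with the larger value of $W_i(n):=e^{r_iN_i(n)}\prod_{j\le n}f_i(X_j)$, where $N_i(n)$ is the
number of rejections of $i$ before time $n$, and ties go to $0$. Then
\[
\PP_{P_i}(\oO\ge k)\le e^{-\gamma-r_i(k-1)}\qquad\text{for all }k\in\NN,\ i=0,1.
\]
\item If a sequence of tests has $\EE_{P_i}[e^{p_i\oO}]<\infty$ with $p_i>0$, $i=0,1$, then $p_0\le r_0$ and $p_1\le r_1$ for some $\alpha$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $Q$ have the density $g=e^\gamma f_0^{1-\alpha}f_1^\alpha$, and let $\tau$ be the time of the $k$-th rejection of $i$.
On $\{\tau=n\}$ the weight $W_i(n)$ is the smaller of the two. Since $N_0(n)+N_1(n)=n-1$, we have on this event
\[
e^{r_i(k-1)}\prod_{j\le n}f_i(X_j)=W_i(n)\le W_0(n)^{1-\alpha}W_1(n)^\alpha=e^{-\gamma}\prod_{j\le n}g(X_j).
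\]
Integration yields $e^{r_i(k-1)}\PP_{P_i}(\tau=n)\le e^{-\gamma}\PP_Q(\tau=n)$, and we sum over $n$.

(2) Take $\alpha=p_0/(p_0+p_1)$ and apply Lemma~\ref{l:holder} with weights $(1-\alpha,\alpha)$ and $c=(1-\alpha)p_0=\alpha p_1$.
\end{proof}

\noindent The exponents $r_0$ and $r_1$ are the R\'enyi divergences $D_\alpha(P_1\|P_0)$ and $D_{1-\alpha}(P_0\|P_1)$.
For a single test they appear as the generalized cutoff rates of Csisz\'ar \cite{Cs95}.

\subsubsection{\textnormal{\textbf{The first main result: the optimal exponent in compact models}}}
Our remaining estimators cut the data into blocks. Each block produces a list of estimates, which is read out while the
next block is collected. A \emph{$b$-list} consists of $b+1$ statistics $a_0,\dots,a_b$ of $b$ observations, with values in $M$.
Its number of errors is $N_b:=\#\{j:\varrho(a_j,T(P))>\e\}$.

\begin{lem}\label{l:blocks}
Let $r\in(0,\infty]$. Assume that for every $p\in(0,r)$ there are $b$-lists, $b\in\NN$, with
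\begin{equation}\label{e:lists}
\sum_{b=1}^\infty\ \sup_{P\in\pP}\big(\EE_P[e^{pN_b}]-1\big)<\infty.
\end{equation}
Then some estimator attains $r$. If the lists do not depend on $p$, the estimator is determined by the lists alone.
\end{lem}

\begin{proof}
Let $t_b=b(b+1)/2$. At the $b+1$ times $t_b,\dots,t_{b+1}-1$ we output the entries of a $b$-list computed from
$X_{t_{b-1}+1},\dots,X_{t_b}$. Then $\oO_\e=\sum_bN_b$ is a sum of independent variables.
Fix $0<p_m\uparrow r$ with $p_m<r$. Choose $1=b_1<b_2<\dots$ such that, for $m\ge2$, the terms $b\ge b_m$ of the series \eqref{e:lists} for $p_m$ add
up to at most $2^{-m}$. We use the lists belonging to $p_m$ when $b_m\le b<b_{m+1}$.
Given $0<p<r$, take $m\ge2$ with $p\le p_m$. Since $N_b\le b+1$ and $1+x\le e^x$, we get for every $P$
\[
\EE_P\big[e^{p\oO_\e}\big]=\prod_b\EE_P\big[e^{pN_b}\big]\le\exp\Big(p\,t_{b_m}+\sum_{m'\ge m}2^{-m'}\Big).\qedhere
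\]
\end{proof}

\begin{thm}[The optimal MDF exponent]\label{t:compact}
Let $\pP$ be compact and $T$ continuous in the topology of weak convergence. For every $\e>0$ some estimator attains
$h(\e-)=\lim_{\e'\uparrow\e}h(\e')$ at tolerance $\e$. Hence
\[
h(\e-)\le\rO(\e)\le h(\e).
\]
In particular, for all but countably many $\e$ we have $\rO(\e)=h(\e)$, and this exponent is attained.
\end{thm}

\noindent We use two standard facts about probability measures on a compact metric space.
First, $D(\nu\|P)$ is jointly weakly lower semicontinuous \cite[Lemma 1.4.3]{DE97}.
Second, by \cite[Theorem 1]{Cs84}, the empirical measure $\nu_b$ of $b$ observations satisfies
\begin{equation}\label{e:csiszar}
\PP_P(\nu_b\in K)\le\exp\big(-b\inf_{\nu\in K}D(\nu\|P)\big)\qquad\text{for all weakly closed convex sets }K\text{ and all }b\in\NN.
\end{equation}

\begin{proof}
The upper bound is Corollary~\ref{c:upper}, and the monotone function $h$ has at most countably many jumps.
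It remains to verify \eqref{e:lists} for $0<p<h(\e-)$. Fix $0<\e'<\e$ and $p<p'<q<h(\e')$.
A Polish space is homeomorphic to a Borel subset of a compact metric space. The induced map of measures is continuous and
injective, hence a homeomorphism on the compact set $\pP$. So we may assume that $\XX$ is compact, and then so is the space
$\mathrm{Prob}(\XX)$ of all laws on it.

\textit{Step 1: a finite game.} Cover $\pP$ by nonempty compact subsets $\pP_1,\dots,\pP_m$ whose images under $T$ have diameter at most $\e-\e'$. Let
\[
A_i:=\{a\in M:\varrho(a,T(P))>\e\text{ for some }P\in\pP_i\},\qquad D_i(\nu):=\min_{P\in\pP_i}D(\nu\|P).
\]
By compactness the minimum exists and $D_i$ is lower semicontinuous. Fix $\nu\in\mathrm{Prob}(\XX)$ and minimizers $P_i\in\pP_i$.
Every $a\in A_i$ satisfies $\varrho(a,T(P_i))>\e'$. For any probability vector $(\pi_i)$ and $\pi=\sum_i\pi_i\delta_{P_i}$,
inequality \eqref{e:jensen} therefore gives
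\[
\sum_i\pi_iD_i(\nu)\ge H(\pi)\ge qR_{\e'}(\pi)\ge q\min_{a\in M}\sum_i\pi_i\ind_{A_i}(a).
\]
The vector $(\ind_{A_i}(a))_{i\le m}$ takes finitely many values. We apply von Neumann's minimax theorem to the payoff
$q\ind_{A_i}(a)-D_i(\nu)$, restricted to the indices with $D_i(\nu)<\infty$. It yields a finitely supported probability measure $w_\nu$ on $M$ with
\[
q\,w_\nu(A_i)\le D_i(\nu)\qquad\text{for all }i\le m.
\]
For the indices with $D_i(\nu)=\infty$ this holds trivially.

\textit{Step 2: the lists.} Since $p'<q$ and $D_i\ge0$ is lower semicontinuous, $\nu$ has a closed convex neighbourhood on which
$D_i\ge p'w_\nu(A_i)$ for all $i$. Finitely many such neighbourhoods $K_1,\dots,K_J$ cover $\mathrm{Prob}(\XX)$.
Let $w_1,\dots,w_J$ be the corresponding measures and $u_{ij}:=w_j(A_i)$.
Given $b$ observations, select the first $j$ with $\nu_b\in K_j$. Fill the list with atoms of $w_j$, using each atom $a$ at most
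$\lceil(b+1)w_j(\{a\})\rceil$ times.

Suppose that $P\in\pP_i$ and that $j$ is selected. If $u_{ij}=0$, then $N_b=0$. Otherwise $N_b\le bu_{ij}+C$, where $C$ depends only on
the number of atoms. By \eqref{e:csiszar}, the index $j$ is selected with probability at most $e^{-bp'u_{ij}}$. Hence
\[
\EE_P\big[e^{pN_b}\big]-1\le e^{pC}\sum_{j:\,u_{ij}>0}e^{-b(p'-p)u_{ij}}.
\]
There are finitely many pairs $(i,j)$, so \eqref{e:lists} holds and Lemma~\ref{l:blocks} applies.
\end{proof}

\begin{cor}[Finitely many hypotheses]\label{c:finite}
For the identification of one of $m\ge2$ distinct laws $P_1,\dots,P_m$, the optimal exponent of the number of wrong decisions is attained and equals
\[
r^*:=\min_{S\subset\{1,\dots,m\},\ |S|\ge2}\ -\frac{|S|}{|S|-1}\,\ln\int\prod_{i\in S}f_i^{1/|S|}\,d\lambda.
\]
\end{cor}

\begin{proof}
Let $T(P_i)=i$, with the discrete metric on $\{1,\dots,m\}$. Then $R_\e(\pi)=1-\max_i\pi_i$ for all $\e\in(0,1)$, so $h$ is constant on $(0,1)$.
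By Theorem~\ref{t:compact} it suffices to show $h=r^*$. The uniform priors $\pi_S$ on the sets $S$ give $h\le r^*$.
Every prior is a convex combination $\sum_kc_k\pi_{S_k}$ with nested sets $S_k$, and then $R_\e(\pi)=\sum_kc_kR_\e(\pi_{S_k})$.
Concavity gives $H(\pi)\ge\sum_kc_kH(\pi_{S_k})\ge r^*R_\e(\pi)$.
\end{proof}

\begin{exm}
The integrals in Corollary~\ref{c:finite} are Matusita's affinities \cite{Ma67}. For a single decision the best exponent is determined by the
least favourable pair of hypotheses (see the references in \cite{MNW23}). For the number of errors this fails.
Let $P_i=\beta\delta_0+(1-\beta)\delta_i$, $1\le i\le m$, with $0<\beta<1$. Every affinity with $|S|\ge2$ equals $\beta$, so
$r^*=\frac{m}{m-1}\ln(1/\beta)$, and only the full set $S$ is a minimizer.
\end{exm}

\subsection{The second main result: doubling the exponent with asymmetric confidence bounds}
Now let $\XX\subset\RR$. Let $M$ be the space of bounded right-continuous functions on $\RR$, with the supremum distance and the
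pointwise order, or its subspace $\RR$ of constants. The following construction sweeps through a family of estimates,
from one that is rarely too low to one that is rarely too high.

\begin{thm}[Sweeping estimators]\label{t:sweep}
Let $r,\e\in(0,\infty)$. For $b\in\NN$ and $u\in(0,1)$ let $a_b(u)$ be an $M$-valued statistic of $b$ observations. Assume:
\begin{enumerate}
\item $a_b(u)$ is nonincreasing in $u$;
\item either all $a_b(u)$ are nondecreasing in each observation, or all are nonincreasing in each observation;
\item for all $P\in\pP$, $b\in\NN$ and $u\in(0,1)$,
\[
\PP_P\big(\sup(a_b(u)-T(P))>\e\big)\le b\,e^{-bru},\qquad
\PP_P\big(\sup(T(P)-a_b(u))>\e\big)\le b\,e^{-br(1-u)}.
\]
\end{enumerate}
Then an estimator determined by the family $(a_b(u))$ alone attains $r$ at tolerance $\e$.
If, moreover, $\pP$ contains mirror pairs with $B$ arbitrarily close to $r/2$, then
\[
\rO(\e)=r=2\,\rL(\e).
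\]
\end{thm}

\begin{proof}
We use the $b$-list $a_b(u_0),\dots,a_b(u_b)$ with $u_j:=(j+\sqrt b)/(b+2\sqrt b)$. Note that $1-u_j=u_{b-j}$.
Let $N^+$ count the entries with $\sup(a_b(u_j)-T(P))>\e$, and $N^-$ those with $\sup(T(P)-a_b(u_j))>\e$.
Let $1\le k\le b+1$. By (1), if $N^+\ge k$ then the entry $j=k-1$ is counted in $N^+$. Likewise, if $N^-\ge k$ then the entry $j=b-k+1$ is counted in $N^-$. So (3) yields
\[
\PP_P(N^\pm\ge k)\le b\exp\big(-r_b(k-1+\sqrt b)\big),\qquad r_b:=\frac{rb}{b+2\sqrt b}\to r.
\]
Let $0<p<p'<r$. For all $b$ with $r_b\ge p'$ we obtain, with a constant $C=C(p,p')$,
\[
\EE_P\big[e^{pN^\pm}\big]\le1+\sum_{k\ge1}e^{pk}\,\PP_P(N^\pm\ge k)\le1+Cb\,e^{-p'\sqrt b}.
\]
By (2), one of $N^+$ and $N^-$ is nondecreasing in the observations and the other is nonincreasing. Harris' inequality \cite{Ha60} states that
bounded functions of independent real variables with opposite monotonicity are nonpositively correlated. Hence
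\[
\EE_P\big[e^{pN_b}\big]\le\EE_P\big[e^{pN^+}e^{pN^-}\big]\le\EE_P\big[e^{pN^+}\big]\,\EE_P\big[e^{pN^-}\big]\le\big(1+Cb\,e^{-p'\sqrt b}\big)^2.
\]
This proves \eqref{e:lists}, and Lemma~\ref{l:blocks} gives the first claim.

The estimator $\hat T_n=a_n(1/2)$ errs at time $n$ with probability at most $2ne^{-nr/2}$. So $\rL(\e)\ge r/2$ by \eqref{e:basic}.
The matching upper bounds for $\rO(\e)$ and $\rL(\e)$ come from Corollary~\ref{c:upper}.
\end{proof}

\section{\textbf{Applications to distribution functions and means}}

\subsection{Optimal MDF in the Glivenko-Cantelli theorem and for bounded variables}
Let $\kl(t,m)$ be the relative entropy of the Bernoulli law with mean $t$ with respect to the one with mean $m$.
The average $\bar X_b$ of $b$ i.i.d.\ variables in $[0,1]$ with mean $m$ satisfies, by Hoeffding \cite[Theorem 1]{Ho63}, for all $v>0$
\begin{equation}\label{e:hoeffding}
\PP\big(\bar X_b>m,\ \kl(\bar X_b,m)\ge v\big)\le e^{-bv},\qquad
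\PP\big(\bar X_b<m,\ \kl(\bar X_b,m)\ge v\big)\le e^{-bv}.
\end{equation}

\begin{thm}[Glivenko-Cantelli and Hoeffding with optimal MDF]\label{t:GC}
Let $0<\e<1/2$ and consider either
\begin{enumerate}
\item[(a)] all laws on $[0,1]$, with the mean as target, or
\item[(b)] all laws on $\RR$, with the distribution function as target and the supremum distance.
\end{enumerate}
Then $\rO(\e)=-\ln(1-4\e^2)=2\,\rL(\e)$, and $\rO(\e)$ is attained.
\end{thm}

\begin{proof}
Put $r=-\ln(1-4\e^2)$. For $\e<\e_1<1/2$ the Bernoulli laws with means $\frac12\pm\e_1$ form a mirror pair in both models, with
$B=-\frac12\ln(1-4\e_1^2)$. This tends to $r/2$ as $\e_1\downarrow\e$. It remains to construct the statistics of Theorem~\ref{t:sweep}.

By \eqref{e:jensen} and the Cauchy-Schwarz inequality, all $t,m,m'\in[0,1]$ satisfy
\begin{equation}\label{e:twokl}
\kl(t,m)+\kl(t,m')\ge-2\ln\big(\sqrt{mm'}+\sqrt{(1-m')(1-m)}\big)\ge-\ln\big(1-(m-m')^2\big).
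\end{equation}
Define the lower confidence bound $\ell(t,u):=\min\{m\in[0,t]:\kl(t,m)\le ru\}$, and put $\varphi(t,u):=\min\{\ell(t,u)+\e,1\}$.
Both functions are nonincreasing in $u$. They are nondecreasing in $t$, because $\kl(\cdot,m)$ is nondecreasing on $[m,1]$.
We claim that for $m\in[0,1]$
\begin{equation}\label{e:phi}
\begin{aligned}
\varphi(t,u)>m+\e&\quad\Longrightarrow\quad t>m\ \text{ and }\ \kl(t,m)\ge ru,\\
\varphi(t,u)<m-\e&\quad\Longrightarrow\quad t<m\ \text{ and }\ \kl(t,m)\ge r(1-u).
\end{aligned}
\end{equation}
Write $\ell=\ell(t,u)$. In the first case $m<\ell\le t$, and the claim follows from the definition of $\ell$.
In the second case $m>\ell+2\e$, so \eqref{e:twokl} gives $\kl(t,m)\ge r-\kl(t,\ell)\ge r(1-u)$.
Applied to the pair $(t,\ell)$ in place of $(m,m')$, it also gives $-\ln(1-(t-\ell)^2)\le ru<r$. Hence $t<\ell+2\e<m$.

(a) Take $a_b(u)=\varphi(\bar X_b,u)$. Condition (3) follows from \eqref{e:hoeffding} and \eqref{e:phi}.

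(b) Take $a_b(u)(x)=\varphi(F_b(x),u)$, where $F_b$ is the empirical distribution function. This is a shifted confidence band
of Berk-Jones type \cite{BJ79}, and it is nonincreasing in each observation. If $F$ is the true distribution function, we may write $F_b=G_b\circ F$,
where $G_b$ is the empirical distribution function of $b$ uniform variables.

Let $v>0$. For $1\le i\le b$ let $m_i\in(0,i/b)$ solve $\kl(i/b,m_i)=v$. Suppose that $F_b(x)>F(x)$ and $\kl(F_b(x),F(x))\ge v$ for some $x$,
and let $i=bF_b(x)$. Then $F(x)\le m_i$, so $G_b(m_i)\ge i/b$. By \eqref{e:hoeffding} and a union bound over $i$, such an $x$ exists with
probability at most $be^{-bv}$. For $F_b(x)<F(x)$ the same argument applies, with $0\le i\le b-1$ and the solutions in $(i/b,1)$.
Together with \eqref{e:phi} this proves (3).
\end{proof}

\begin{rem}
The estimates in (b) are nondecreasing with values in $[0,1]$, but they need not tend to $0$ and $1$ at $\mp\infty$.
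To obtain proper distribution functions, set the $n$-th estimate to $0$ on $(-\infty,-n)$ and to $1$ on $[n,\infty)$.
This increases $\oO_\e$ by at most a constant depending on $F$ and $\e$.
\end{rem}

\begin{rem}[Consistent estimators]\label{r:consistent}
Bahadur's argument \cite{Ba60} extends to the number of errors. Suppose that $\hat T_n\to T(Q)$ in $\PP_Q$-probability, and that
$\varrho(T(P),T(Q))>\e$. A change of measure and Jensen's inequality give
\[
\ln\EE_P\big[e^{p\oO_\e}\big]\ge p\sum_{j=1}^n\PP_Q\big(\varrho(\hat T_j,T(P))>\e\big)-nD(Q\|P)=n\big(p-D(Q\|P)\big)-o(n).
\]
So the left-hand side can be finite only if $p\le D(Q\|P)$. In Theorem~\ref{t:GC}, let $Q$ and $P$ be the Bernoulli laws with means $\frac12$ and $\frac12-\e_1$,
and let $\e_1\downarrow\e$. It follows that a consistent estimator with $\EE_P[e^{p\oO_\e}]<\infty$ for all $P$ has $p\le-\frac12\ln(1-4\e^2)$.
In the Gaussian models below the same argument gives $p\le\e^2/2$.
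\end{rem}

\subsection{Optimal MDF in the Strong Law under a variance bound}
Under moment assumptions, \cite[Theorem 7]{EH22} gives a polynomial MDF for the sample mean. With a known variance bound, exponential rates for a single
estimate are available from M-estimators of the kind studied by Huber \cite{Hu68} and Catoni \cite{Ca12}. We sweep through a family of these.

\begin{thm}[Finite variance with optimal MDF]\label{t:var}
Let $\sigma>0$ and let $\pP$ consist of all laws on $\RR$ with variance at most $\sigma^2$, with the mean as target. For every $\e>0$ we have
$\rO(\e)=\ln(1+\e^2/\sigma^2)=2\,\rL(\e)$, and $\rO(\e)$ is attained.
\end{thm}

\begin{proof}
By scaling let $\sigma=1$. Put $s=\sqrt{1+\e^2}$, $r=2\ln s$ and $\psi(y)=\operatorname{arsinh}(\e y/s)$.
Let $\mu$ be the mean of $P$ and $Y=X_1-\mu-\e$. Then $\EE_P[Y]=-\e$ and $\EE_P[Y^2]\le s^2$, so Jensen's inequality gives
\[
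\EE_P\big[e^{\psi(Y)}\big]=\EE_P\Big[\frac{\e Y}{s}+\sqrt{1+\frac{\e^2Y^2}{s^2}}\,\Big]\le-\frac{\e^2}{s}+s=\frac1s=e^{-r/2}.
\]
Since $\psi$ is odd, we also have $\EE_P[e^{-\psi(X_1-\mu+\e)}]\le e^{-r/2}$. Let $a_b(u)$ be the unique solution $x$ of
\[
\sum_{i=1}^b\psi(X_i-x)=br\big(u-\tfrac12\big).
\]
It decreases in $u$ and increases in each observation. If $a_b(u)>\mu+\e$, then $\sum_i\psi(X_i-\mu-\e)>br(u-\frac12)$.
By Markov's inequality this has probability at most $e^{-br/2}e^{-br(u-1/2)}=e^{-bru}$. In the same way
$\PP_P(a_b(u)<\mu-\e)\le e^{-br/2}e^{br(u-1/2)}=e^{-br(1-u)}$.

For $\e_1>\e$, the two laws on $\{\pm\sqrt{1+\e_1^2}\}$ with means $\pm\e_1$ have variance $1$. They form a mirror pair with
$B=\frac12\ln(1+\e_1^2)$. Theorem~\ref{t:sweep} now applies.
\end{proof}

\subsection{Optimal MDF for Gaussian means}
Let $\pP=\{N(\mu,I_d):\mu\in\RR^d\}$, with target $\mu$ and the Euclidean distance. Two laws whose means are at distance $\Delta>2\e$ form a
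mirror pair with $B=\Delta^2/8$. The sample mean satisfies
\begin{equation}\label{e:chi}
\PP_P(|\bar X_b-\mu|>y)=e^{-by^2/2+o(b)}\qquad\text{as }b\to\infty,\text{ for each }y>0,
\end{equation}
and this probability does not depend on $\mu$. By \eqref{e:basic} and Corollary~\ref{c:upper} we have $\rL(\e)=\e^2/2$ in every dimension.

\subsubsection{\textnormal{\textbf{Several tolerances at once}}}

\begin{thm}[The trade-off between tolerances]\label{t:profile}
Let $d=1$, $\emptyset\ne I\subset(0,\infty)$ and $g:I\to(0,\infty)$. There is a single estimator which attains $g(\e)$ at every tolerance
$\e\in I$ if and only if
\begin{equation}\label{e:profile}
g(\e)+g(\e')\le\tfrac12(\e+\e')^2\qquad\text{for all }\e,\e'\in I.
\end{equation}
Moreover, $\rO(\e)=\e^2$ for every $\e>0$.
\end{thm}

\begin{proof}
Suppose that such an estimator exists. Let $0<p<g(\e)$ and $0<p'<g(\e')$, and take means $\mu,\mu'$ at distance $\Delta>\e+\e'$.
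Every estimate is more than $\e$ away from $\mu$ or more than $\e'$ away from $\mu'$. Lemma~\ref{l:holder} with the weights
$p'/(p+p')$ and $p/(p+p')$ gives
\[
\frac{pp'}{p+p'}\le H(\pi)=\frac{pp'}{(p+p')^2}\cdot\frac{\Delta^2}{2}.
\]
Thus $p+p'\le\Delta^2/2$, which implies \eqref{e:profile}.

Conversely, \eqref{e:profile} and the Cauchy-Schwarz inequality give $\sqrt{2ug(\e)}+\sqrt{2(1-u)g(\e')}\le\e+\e'$ for $u\in(0,1)$.
The nonincreasing function $z(u):=\inf_{\e\in I}(\e-\sqrt{2ug(\e)})$ therefore satisfies
\[
-\e+\sqrt{2(1-u)g(\e)}\le z(u)\le\e-\sqrt{2ug(\e)}\qquad\text{for all }\e\in I.
\]
We have $\PP_P(\pm(\bar X_b-\mu)>y)\le e^{-by^2/2}$ for $y>0$. So the single family $a_b(u)=\bar X_b+z(u)$ satisfies the hypotheses (1)--(3) of
Theorem~\ref{t:sweep} for every $\e\in I$, with $r=g(\e)$. The last claim follows from the case $I=\{\e\}$, $g(\e)=\e^2$, and Corollary~\ref{c:upper}.
\end{proof}

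\begin{exm}
Fix $\delta>0$ and let $g(\e)=\e^2/2+\delta\e-\delta^2/2$ on $I=[\delta,\infty)$. Condition \eqref{e:profile} becomes
$(\e-\delta)(\e'-\delta)\ge0$. Hence one estimator is optimal at tolerance $\delta$ and has a strictly better exponent than the sample mean
at every tolerance $\e\ge\delta$.
\end{exm}

\subsubsection{\textnormal{\textbf{The effect of the dimension}}}
For $d\ge2$ the two-point bound is no longer sharp, but some gain remains.

\begin{thm}[The gain in dimension $d$]\label{t:dim}
For $d\ge2$ and $\e>0$, the ratio $\kappa:=\rO(\e)/\rL(\e)$ in the Gaussian model satisfies $1<\kappa<2$. Uniformly in $\e$,
\[
\kappa=1+(2+o(1))\,\frac{\ln d}{d}\qquad\text{as }d\to\infty.
\]
\end{thm}

\begin{proof}
For $0\le t<1$, a cap $\{v:\langle v,\omega\rangle\ge t\}$, $|\omega|=1$, of the unit sphere has normalized measure
\[
c_d(t)=\gamma_d\int_t^1(1-x^2)^{(d-3)/2}\,dx,\qquad\text{where }\gamma_d\sim\sqrt{d/(2\pi)}.
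\]
We bound the integrand by $e^{-(d-3)x^2/2}$ from above, and restrict the integral to $[t,t+d^{-1/2}]$ for a bound from below. For fixed $\beta>0$ this gives
\begin{equation}\label{e:cap}
c_d\big(\sqrt{\beta\ln(d)/d}\,\big)=d^{-\beta/2+o(1)}\qquad\text{as }d\to\infty.
\end{equation}
By the Vapnik-Chervonenkis theorem for half-spaces \cite{VC71}, for every $\delta>0$ there are unit vectors $v_1,\dots,v_m$ such that
the proportion of them in any cap differs from the measure of that cap by at most $\delta$.

\textit{Upper bound.} Let $0<t<1$ and $s=(1-t^2)^{-1/2}$, and let $\pi$ be the uniform prior on the means $s\e v_j$. Inequality
\eqref{e:jensen} with $\nu=N(0,I_d)$ gives $H(\pi)\le s^2\e^2/2$. Suppose that a point $\alpha\e\omega$, with $\alpha\ge0$ and $|\omega|=1$, lies within $\e$ of $s\e v_j$.
Then $\alpha>0$ and
\[
\langle v_j,\omega\rangle\ge\frac{\alpha^2+s^2-1}{2\alpha s}\ge\frac{\sqrt{s^2-1}}{s}=t.
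\]
So $R_\e(\pi)\ge1-c_d(t)-\delta$. Letting $\delta\to0$, we obtain from Corollary~\ref{c:upper}
\[
\kappa\le\frac{1}{(1-t^2)(1-c_d(t))}.
\]
Since $c_d(t)=\frac12-\gamma_dt+o(t)$ as $t\to0$, small $t$ gives $\kappa<2$. For $t^2=\beta\ln(d)/d$ with $\beta>2$, estimate \eqref{e:cap} gives
$\kappa\le1+(\beta+o(1))\ln(d)/d$.

\textit{Lower bound.} We show that
\begin{equation}\label{e:tau}
0<\tau\le\tfrac15\quad\text{and}\quad c_d(\tau)>2\tau^2\qquad\Longrightarrow\qquad\kappa\ge1+\tau^2.
\end{equation}
The hypothesis holds for all small $\tau$. By \eqref{e:cap} it also holds for $\tau^2=\beta\ln(d)/d$ with $0<\beta<2$ and $d$ large.
So \eqref{e:tau} completes the proof.

Take $\delta=\min\{\frac1{10},\,c_d(\tau)-2\tau^2\}$, and let the $b$-list run cyclically through the points $\bar X_b+\tau\e v_j$.
Write $\mu-\bar X_b=Y\e\omega$ with $Y\ge0$ and $|\omega|=1$. The $j$-th point is within $\e$ of $\mu$ exactly when
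\[
Y^2+\tau^2-2Y\tau\langle v_j,\omega\rangle\le1.
\]
If $Y\le y_1:=1-\tau$, all points are correct. Put $y_2:=\sqrt{1-\tau^2}$ and $y_3:=\sqrt{1+\tau^2}$. There are three further cases.
\begin{itemize}
\item If $y_1<Y\le y_2$, all points with $\langle v_j,\omega\rangle\ge0$ are correct. The proportion of wrong points is at most $w_1:=3/5$.
\item If $y_2<Y\le y_3$, all points with $\langle v_j,\omega\rangle\ge\tau$ are correct. Indeed, $Y^2+\tau^2-2Y\tau^2$ increases on this range and is at most $1$ at $y_3$.
The proportion of wrong points is at most $w_2:=1-2\tau^2$.
\item If $Y>y_3$, this proportion is at most $w_3:=1$.
\end{itemize}
In each case $(1+\tau^2)w_i\le y_i^2$. For $i=1$ this follows from $\frac{26}{25}\cdot\frac35<\frac{16}{25}$. By \eqref{e:chi},
\[
\EE_P\big[e^{pN_b}\big]-1\le\sum_{i=1}^3e^{p(w_ib+m+1)}\,e^{-by_i^2\e^2/2+o(b)}
\]
uniformly in $P$. This is summable in $b$ for $p<(1+\tau^2)\e^2/2$, and Lemma~\ref{l:blocks} proves \eqref{e:tau}.
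\end{proof}

\end{document}
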